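# A Superlinear Batch Speedup for Stochastic Tensor Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering a low-rank tensor from linear measurements is a basic task in signal processing and machine learning. Stochastic tensor iterative hard thresholding (StoTIHT) alternates a mini-batch gradient step with a truncated higher-order singular value decomposition (HOSVD). We ask how many measurements it must read from a cold start when each batch is too small for a spectral estimate. For a rank-one tensor of order $d\ge3$ and side $n$, with fresh Gaussian batches of size $b\le n^{d/2}$, the answer is $n^d/(b+n)$ up to logarithmic factors. An explicit step size rule attains this bound and then converges linearly, and a matching lower bound holds even for step sizes that know the target. For $b\ge n$, the number of iterations therefore falls like $1/b^2$. The speedup comes from the second-order part of the HOSVD: Riemannian and factorized stochastic gradient methods need about $n^{d-1}$ measurements for all $b\le n^{d/2}/\log n$.

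## 1. Introduction

Many multiway data sets are well described by tensors of low Tucker rank, and such tensors can be recovered from far fewer measurements than they have entries. Rauhut, Schneider and Stojanac [1] studied tensor iterative hard thresholding for this task, with the truncated HOSVD [2] as the thresholding step. Grotheer, Li, Ma, Needell and Qin [3] combined it with the stochastic method of [4] to obtain StoTIHT, which reads one batch of $b$ measurements per iteration. Both analyses treat the HOSVD as an inexact projection whose error is a loss.

Later methods usually separate initialization from refinement. At fixed rank, a spectral estimate from about $n^{d/2}$ pooled Gaussian measurements gives a warm start, and there is low-degree evidence that efficient algorithms cannot use far fewer [5]. The online Riemannian method of [6] and the stochastic alternating method of [7] also use a separate initialization. The scale $n^{d/2}$ is the threshold at which the HOSVD of one spiked tensor begins to see the signal [8, 9].

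Cold starts have mostly been studied for tensor PCA and single-index models. There, online stochastic gradient descent needs about $n^{d-1}$ samples [10], and larger batches shorten the run without lowering this total [11]. Smoothing lowers the exponent in symmetric problems [12]. For asymmetric tensor PCA of even order, Ding, Lin and Fang [13] reach $n^{d-2}$ by enlarging the iterate to $n^2$ parameters, in agreement with the memory lower bound of Dudeja and Hsu [14].

StoTIHT fits neither pattern. It applies a spectral method to every batch, but passes only a low-rank tensor to the next one. Can it accumulate spectral information that no single batch reveals? We answer this for Tucker rank $(1,\dots,1)$. For every $1\le b\le n^{d/2}$, the number of measurements that StoTIHT needs from zero, with the best step sizes, is
$$\frac{n^d}{b+n}\qquad\text{up to powers of }\log n.$$
Thus the batch size alone interpolates between the online exponent $d-1$ and the spectral exponent $d/2$, while the iterate has only $O(n)$ parameters. Methods that use only the tangent part of the gradient gain nothing in this range. To our knowledge, neither the trade-off nor this separation was known. There is no conflict with [14], since StoTIHT forms a full gradient tensor within each iteration.

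The upper bound finds a step of Oja's streaming PCA rule [15] inside the HOSVD. It then follows the overlaps with the target through drift and martingale estimates, as in [10, 16]. The lower bound randomizes the hidden directions and controls their conditional law.

Section 2 fixes notation, and Section 3 states the problem. Section 4 gives the step size rule. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes.

## 2. Preliminaries

Tensors lie in $\mathbb R^{n\times\cdots\times n}$. The order $d\ge3$ is fixed and $n$ is large. Put $p=n^{d-1}$ and $\ell=\log n$. Positive constants $c,C$ depend only on $d$ and may change from line to line. All $o(1)$ terms are uniform in $b$. For $x\in[-1,1]$, write $\bar x=\sqrt{1-x^2}$.

The mode-$k$ unfolding of $Y$ is $Y^{\{k\}}\in\mathbb R^{n\times p}$. We write a rank-one tensor as $X=sU$, where $s\ge0$ and $U=u_1\otimes\cdots\otimes u_d$ has unit factors. Then $U^{\{k\}}=u_kq_k^\top$ for a unit vector $q_k$. The rank-one *truncated HOSVD* is
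$$\mathcal H(Y)=\langle Y,U'\rangle U',\qquad U'=u_1'\otimes\cdots\otimes u_d',$$
where $u_k'$ is a leading left singular vector of $Y^{\{k\}}$. The orthogonal projection onto the tangent space at $U$ is
$$\mathcal PY=\langle Y,U\rangle U+\sum_{k=1}^d u_1\otimes\cdots\otimes(I-u_ku_k^\top)Y^{\{k\}}q_k\otimes\cdots\otimes u_d.$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\ell^2}$. A random variable $\zeta$ has subgaussian *parameter* $K$ if $\mathbb Ee^{\lambda(\zeta-\mathbb E\zeta)}\le e^{K\lambda^2/2}$ for all real $\lambda$. We use the following standard facts [17, 18].

**(F1)** A 1-Lipschitz function of a standard Gaussian vector has parameter $1$. A coordinate of a uniform unit vector in $\mathbb R^k$ has parameter $C/k$. Also, $b/\sqrt{b+1}\le\mathbb E\chi_b\le\sqrt b$.

**(F2)** W.o.p., the singular values of an $n\times k$ standard Gaussian matrix with $k\ge n$ lie within $2\sqrt n$ of $\sqrt k$. W.o.p., a standard Gaussian tensor has inner product at most $C\sqrt n$ with every unit rank-one tensor.

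**(F3)** Let $G$ be symmetric, with leading eigenvector $u$ and spectral gap at least $1/2$. For symmetric $E$ with $\|E\|\le c$, the leading eigenvector of $G+E$ is $u+O(\|E\|)$. If $G=uu^\top$, it is $u+(I-uu^\top)Eu+O(\|E\|^2)$.

## 3. Problem Formulation

Let $X^\star=u_1^\star\otimes\cdots\otimes u_d^\star$ have unit factors. The algorithm will not use this normalization. We observe $y_j=\langle A_j,X^\star\rangle$, where the $A_j$ are independent standard Gaussian tensors. At iteration $t$, StoTIHT reads a batch $I_t$ of size $b$, forms the residuals $r^t_j=y_j-\langle A_j,X^t\rangle$, and sets
$$X^{t+1}=\mathcal H\Big(X^t+\frac{\mu_t}{b}\sum_{j\in I_t}r^t_jA_j\Big).\tag{3.1}$$
We study a single pass, so $T$ iterations read $bT$ measurements. This also covers uniform sampling from $M\gg T^2$ batches as in [3], since repetitions are then unlikely.

**Question 3.1.** *Starting from $X^0=0$, and with the best step sizes, how many measurements does (3.1) need to recover $X^\star$ at batch size $b$?*

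The theorem in [3] does not decide this. In its notation, $\alpha_{3\mathbf r}\ge2$ and $\rho^-_{3\mathbf r}\le1$, so its contraction coefficient is at least $\sqrt2$.

For the current iterate $X=sU$, define
$$\alpha_k=\langle u_k,u_k^\star\rangle,\qquad\beta_k=\prod_{j\ne k}\alpha_j,\qquad\Pi=\prod_j\alpha_j,\qquad\delta=\|X^\star-X\|_F,\qquad D=\frac{X^\star-X}{\delta}.$$
Then
$$\delta^2=(s-\Pi)^2+1-\Pi^2,\qquad\langle D,U\rangle=(\Pi-s)/\delta.\tag{3.2}$$
A prime denotes the next iterate. All statements about one iteration are conditional on the past.

## 4. The Proposed Step Size Rule

Define the normalized gradient and residual norm by
$$Z=\frac1{\|r^t\|}\sum_{j\in I_t}r_j^tA_j,\qquad\rho=\frac{\|r^t\|}{\delta}.$$
We take the step proportional to the size of the iterate, a normalization familiar from neural network training [19]. The choice $\mu_t=h_tb\|X^t\|_F/\|r^t\|$ turns (3.1) into $X'=s\,\mathcal H(U+h_tZ)$. With a small constant $c_0=c_0(d)$, set
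$$L=\ell^{d+3},\qquad h=\frac{\sqrt b}{Ln^{d/2}},\qquad T_0=\Big\lceil\frac{n^d\ell^{2d+10}}{b(b+n)}\Big\rceil,\qquad\nu=\frac{c_0b}{b+n}.$$

> **Algorithm 1: StoTIHT with normalized steps**
>
> 1. **Input:** a batch size $b$ and a sign $\sigma\in\{-1,1\}$.
> 2. **Initialize:** $X^0=0$.
> 3. Apply (3.1) with the step $\mu_0$ of sign $\sigma$ for which $\|X^1\|_F=\|r^0\|/\sqrt{bn}$.
> 4. For $t=1,2,\dots$, set $h_t=h(1-\nu)^{\max\{t-T_0,0\}}$ and apply (3.1) with $\mu_t=h_tb\|X^t\|_F/\|r^t\|$.

To describe one iteration, fix a mode, drop its index, and identify tensors with their unfoldings. Thus $U=uq^\top$ and $X^\star=u^\star q^{\star\top}$. Write $q^\star=\beta q+\bar\beta z$ with a unit vector $z\perp q$, and put
$$g=Zq,\qquad g_\perp=(I-uu^\top)g,\qquad f=Zz,\qquad N=ZZ^\top-gg^\top-ff^\top-pI.$$
For $Y=U+hZ$, the new factor is the leading eigenvector of
$$YY^\top-h^2pI=(u+hg)(u+hg)^\top+h^2N+h^2ff^\top.\tag{4.1}$$
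The first term is a tangent gradient step, and the second causes an isotropic random rotation. The third acts as an Oja step along $f$. At a cold start, $f$ has a component of size about $\sqrt b$ along $u^\star$, however poorly the other modes are aligned.

For $b\le n^{d/2}$ and $\eta=h\sqrt{n+b}$, we will use
$$\eta\le2/L,\qquad h\le n^{-3/4},\qquad\eta^2/2\le h^2n^{d/2}=h\sqrt b/L.\tag{4.2}$$

## 5. Linear Convergence from a Cold Start

**Theorem 5.1.** *Let $1\le b\le n^{d/2}$, and run Algorithm 1 with both signs on the same batches. With probability at least $1-C/\log n$, one of the two runs satisfies*
$$\|X^t-X^\star\|_F\le(1-\nu)^{t-T_0}\qquad\text{for all }T_0\le t\le n^{2d}.$$
*In particular, for $e^{-n}\le\epsilon\le1/2$, it reaches error $\epsilon$ after reading*
$$O\Big(\frac{n^d\log^{2d+10}n}{b+n}+(b+n)\log\frac1\epsilon\Big)$$
*measurements.*

The sign serves only to make the initial correlation positive, a condition also imposed in [10]. A single run with a random sign succeeds with probability at least $1/2-o(1)$. The proof applies equally when $X^1$ has independent uniformly random factors.

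Put $\alpha_0=1/(\ell\sqrt n)$. The key lemma shows that an overlap grows by a relative amount of order $h^2b$ even when $\beta=0$.

**Lemma 5.1.** *Suppose that $h_t=h$, $0<s\le4$, $\alpha_0/2\le\alpha\le3/4$ and $\beta\ge0$. There is a centered variable $\zeta$ with parameter $Ch^2(n+b/L^2)/n$ such that, w.o.p., $|\zeta|=o(\alpha_0)$ and*
$$\alpha'\ge\alpha+ch\rho\beta+\alpha h^2(cb-Cn\ell^4)+\zeta.$$

Before proving it, we describe one batch and one thresholding step.

**Lemma 5.2.** *Let $b\le n^{d/2}$.*

*(a) We have $\rho\sim\chi_b$ and $Z=\rho D+W-\langle W,D\rangle D$, where $W$ is standard Gaussian and independent of $\rho$. For fixed $B$, the variable $\langle Z,B\rangle$ has mean $\langle D,B\rangle\mathbb E\rho$ and parameter $\|B\|_F^2$.*

*(b) The matrix $N$ is orthogonally invariant and independent of $(\rho,g,f)$. Write $f=\phi u^\star+f_0$ with $f_0\perp u^\star$. Then $f_0$ is standard Gaussian in $(u^\star)^\perp$ and independent of $(g,N)$.*

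*(c) For fixed $B$ with $\|B\|_F\le1$, w.o.p.,*
$$|\rho-\sqrt b|\le\ell,\qquad|\langle Z,B\rangle-\rho\langle D,B\rangle|\le\ell,\qquad\|N\|\le Cn^{d/2},$$
$$\|g\|,\|f\|\le\rho+2\sqrt n,\qquad\|g_\perp\|\le\rho|\beta|+2\sqrt n.$$
*Moreover, w.o.p., $Z$ has inner product at most $C\sqrt{n+b}$ with every unit rank-one tensor.*

*Proof.* Write $A_j=\langle A_j,D\rangle D+A_j^\perp$. The residuals $r_j=\delta\langle A_j,D\rangle$ are independent of the $A_j^\perp$. With (F1), this gives (a).

Hence the projection of $Z$ onto any subspace orthogonal to $D$ is standard Gaussian and independent of the complementary projection. The matrices with rows orthogonal to $q$ and $z$ form one such subspace. The matrices $xz^\top$ with $x\perp u^\star$ form another. This proves (b), and shows that $N+pI$ is Wishart with $p-2$ degrees of freedom.

Part (c) follows from (a), (F1), (F2) and $\|(I-uu^\top)Dq\|=|\beta|\bar\alpha/\delta\le|\beta|$. ∎

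**Lemma 5.3.** *Let $s>0$ and $0<h_t\le h$. W.o.p., the new factors can be signed so that $\|u_k'-u_k\|=o(1)$, and*
$$\log s'=\log s+h_t\langle Z,U\rangle+O(h_t\sqrt b/L),\tag{5.1}$$
$$\|X'-X-sh_t\mathcal PZ\|_F\le Csh_t\sqrt b/L,\qquad\|\mathcal PZ\|_F\le C\sqrt{n+b}.\tag{5.2}$$
*In addition, $\|\mathcal PD\|_F\ge|\Pi|$.*

*Proof.* Put $\eta_t=h_t\sqrt{n+b}$. The new factor is the leading eigenvector of $uu^\top+E$, where
$$E=h_t(ug^\top+gu^\top)+h_t^2(ZZ^\top-pI).$$
Lemma 5.2 gives $\|ZZ^\top-pI\|\le Cn^{d/2}$ and $\|E\|\le C\eta_t$. By (F3) and (4.2),
$$u'=u+h_tg_\perp+O(h_t\sqrt b/L).$$
Thus $\langle U,U'\rangle=1-O(\eta_t^2)$, and $U'-U$ is a sum of $d$ rank-one tensors of norm $O(\eta_t)$. It follows that
$$s'/s=\langle U+h_tZ,U'\rangle=1+h_t\langle Z,U\rangle+O(\eta_t^2).$$
Taking logarithms gives (5.1), and multiplying the expansions gives (5.2). Finally, by (3.2) and $1-\Pi^2\le\sum_k\bar\alpha_k^2$,
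$$\delta^2\|\mathcal PD\|_F^2=(s-\Pi)^2+\sum_k\beta_k^2\bar\alpha_k^2\ge\Pi^2\delta^2.\qquad∎$$

*Proof of Lemma 5.1.* We add the three terms of (4.1) one at a time. All bounds below hold w.o.p.

*The tangent step.* Let $v=u+hg$ and $u^{(1)}=v/\|v\|$. With $\tilde h=h/(1+h\langle Z,U\rangle)$, its overlap with $u^\star$ is
$$\alpha^{(1)}=\frac{\alpha+\tilde h\langle g_\perp,u^\star\rangle}{(1+\tilde h^2\|g_\perp\|^2)^{1/2}}.$$
Here $\langle g_\perp,u^\star\rangle=\rho\beta\bar\alpha^2/\delta+\zeta_1$, where $\zeta_1$ is centered Gaussian with variance at most one. We have $\delta\le5$, $|\zeta_1|\le\ell$, $|\tilde h-h|\le Ch^2(\rho+\ell)$ and $\|g_\perp\|^2\le C(n+\rho^2\beta^2)$. Since $h^2\rho^2\beta^2=o(h\rho\beta)$, we obtain
$$\alpha^{(1)}\ge\alpha+ch\rho\beta+h\zeta_1-Ch^2(n\alpha+\rho\ell+\ell^2).\tag{5.3}$$
The last two terms are $o(\alpha)$ by (4.2).

*The random rotation.* Write the leading eigenvector of $G=vv^\top+h^2N$ as
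$$u^{(2)}=\cos\gamma\,u^{(1)}+\sin\gamma\,\xi,\qquad0\le\gamma\le\pi/2.$$
Given $(g,f,\gamma)$, the vector $\xi$ is uniform on the unit sphere orthogonal to $u^{(1)}$, by Lemma 5.2(b). By (F3), $\sin\gamma\le C_1h^2n^{d/2}$. The variable
$$\zeta_2=\min\{\sin\gamma,C_1h^2n^{d/2}\}\,\langle\xi,u^\star\rangle$$
is conditionally centered, with parameter $Ch^4n^{d-1}=Ch^2b/(L^2n)$. Hence $|\zeta_2|\le C\ell/(L^2\sqrt n)=o(\alpha_0)$, and
$$\alpha^{(2)}\ge(1-Ch^4n^d)\alpha^{(1)}+\zeta_2.\tag{5.4}$$
In particular, $\alpha^{(2)}\ge\alpha/2$. Also $\alpha^{(2)}\le4/5$, because $\|u^{(2)}-u\|=o(1)$.

*The Oja step.* Let $\lambda=1+o(1)$ be the leading eigenvalue of $G+h^2ff^\top$. Let $Q$ equal $(\lambda I-G)^{-1}$ on $(u^{(2)})^\perp$ and vanish on $u^{(2)}$. The nonleading eigenvalues of $G$ are $o(1)$, so $Q$ is within $o(1)$ of the projection onto $(u^{(2)})^\perp$. The eigenvector equation gives
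$$u'=\langle u',u^{(2)}\rangle u^{(2)}+h^2\langle f,u'\rangle Qf.\tag{5.5}$$
Since $h^2\|f\|^2\le C\eta^2$, (F3) gives $\langle u',u^{(2)}\rangle\ge1-C\eta^4$. Pairing (5.5) with $f$ gives $\langle f,u'\rangle=(1+o(1))\langle f,u^{(2)}\rangle$.

The vector $f_0$ is independent of $u^{(2)}$, so $|\langle f_0,u^{(2)}\rangle|\le\ell$. Also $\|f_0\|\le2\sqrt n$. With $\theta=\langle u^\star,Qu^\star\rangle\in[1/3,2]$, it follows that
$$\langle f,u^{(2)}\rangle=\alpha^{(2)}(\phi+x_1),\qquad\langle u^\star,Qf\rangle=\theta(\phi+x_2),\qquad|x_1|,|x_2|\le C\ell^2\sqrt n.$$
Now $(\phi+x_1)(\phi+x_2)\ge\phi^2/2-Cn\ell^4$, and $|\phi-\rho\bar\beta/\delta|\le\ell$. Pairing (5.5) with $u^\star$ therefore yields
$$\alpha'\ge\alpha^{(2)}\big(1+ch^2\rho^2\bar\beta^2-Ch^2n\ell^4-C\eta^4\big).\tag{5.6}$$

*Combining the steps.* Put $\zeta=h\zeta_1+\zeta_2$. The multiplying factors in (5.4) and (5.6) are $1+o(1)$, so (5.3), (5.4) and (5.6) give
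$$\alpha'\ge\alpha+ch\rho\beta+c\alpha h^2\rho^2\bar\beta^2+\zeta-C\alpha(h^2n\ell^4+h^4n^d+\eta^4)-Ch^2(\rho\ell+\ell^2).$$
As $h\rho=o(1)$, half of the term $ch\rho\beta$ is at least $c\alpha h^2\rho^2\beta^2$. We may therefore replace $\bar\beta^2$ by $1$. As $1\le2\alpha\ell\sqrt n$, we have $\rho\ell+\ell^2\le\alpha(c'\rho^2+C'n\ell^4)$, with $c'$ as small as we wish. Finally, $h^4n^d+\eta^4=o(h^2(n+b))$ and $\rho^2\ge b/2-\ell^2$. ∎

The next lemma converts one-step estimates into bounds on a trajectory. It is an exponential drift argument in the style of [16].

**Lemma 5.4.** *Let $\Delta_t$ be determined by the batches up to time $t$. Suppose that, given the past, it has mean $a_t\ge0$ and parameter $a_t/\ell^2$. W.o.p., the following holds for all $i\le j\le n^{2d}$. If $x_{t+1}\ge\min\{x_t+\Delta_t,B\}$ for $i\le t<j$, then*
$$x_j\ge\min\Big\{x_i+\frac12\sum_{i\le t<j}a_t,\ B\Big\}-\frac14.$$

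*Proof.* The conditional expectation of $\exp(-\ell^2(\Delta_t-a_t/2))$ is at most one. By Markov's inequality and a union bound, w.o.p. the sum of $\Delta_t-a_t/2$ over every interval is at least $-1/4$. Now unroll the recursion. ∎

The last lemma concerns the first iteration. It uses a computation from Section 6 and is proved there.

**Lemma 5.5.** *With probability at least $1-C/\ell$, one of the two signs gives an iterate $X^1$ with $1/n\le s\le1$, $\Pi>0$, and $|\alpha_k|\ge\alpha_0$ for all $k$.*

*Proof of Theorem 5.1.* Condition on such an $X^1$. Changing the signs of factors in pairs, assume that all $\alpha_k>0$. By a union bound, Lemmas 5.1–5.3 hold at every time up to $n^{2d}$ at which their hypotheses hold. Each increment $\Delta_t$ below is specified under conditions on $X^t$. At other times, we set it equal to the stated lower bound on its mean.

*Step 1: the norm stays bounded.* If $s\ge2$, then $\langle D,U\rangle\le-1/3$. By (5.1), $-\log s$ then increases by at least a variable with mean at least $ch\sqrt b$ and parameter $h^2$. If $s<2$, then $s'\le3$. Lemma 5.4 gives $s_t\le3e^{1/4}<4$ for $t\le T_0$.

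*Step 2: the overlaps grow.* For a small constant $c_1$, put
$$\omega=c_1h^2(b+n\ell^5),\qquad\lambda_t=\min\{\alpha_0e^{\omega(t-1)},1/2\}.$$
Suppose that all overlaps at time $t<T_0$ are at least $\lambda_t/2$. Fix $k$ and let $x_t=\alpha_k(t)/\lambda_t$. Then $\beta_k\ge c\lambda_t\alpha_0^{d-2}$. If $x_t\le3/2$, Lemma 5.1 gives $x_{t+1}\ge\min\{x_t+\Delta_t,1\}$, where
$$\Delta_t=ch\rho\alpha_0^{d-2}+h^2(cb-Cn\ell^4)-2\omega+\zeta/\lambda_t.$$
Since $h\sqrt b\,\alpha_0^{d-2}=h^2n\ell^5$, the mean of $\Delta_t$ is at least $\omega$ when $c_1$ is small. Its parameter is at most $C\ell^2h^2(n+b/L^2)\le C\omega/\ell^3$.

If $x_t>3/2$, then $\alpha_k'\ge(1-o(1))\alpha_k$. This follows from Lemma 5.1 when $\alpha_k\le3/4$, and from Lemma 5.3 otherwise. In this case $x_{t+1}\ge1$.

Lemma 5.4 and induction now give $\alpha_k(t)\ge3\lambda_t/4$ for all $k$ and $t\le T_0$. Thus $\Pi\ge\pi_0:=3^{-d}$ from time $T_1=1+\lceil\ell/\omega\rceil$ until $T_0$. Put $T_2=\lceil\ell^2\rceil T_1$. The definitions and (4.2) imply
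$$h\sqrt b\,T_1\ge\ell,\qquad T_1+T_2\le T_0.\tag{5.7}$$

*Step 3: the norm grows.* By (5.1) and (5.7), $\log s_{T_1}\ge-Ch\sqrt b\,\ell T_1$. After $T_1$, if $s\le\pi_0/2$, then $\langle D,U\rangle\ge\pi_0/4$. Hence $\log s$ increases by at least a variable with mean at least $ch\sqrt b$ and parameter $h^2$. If $s>\pi_0/2$, then $s'\ge\pi_0/3$. By Lemma 5.4, for $T_2\le t\le T_0$,
$$\Pi\ge\pi_0,\qquad\pi_0/4\le s\le4.\tag{5.8}$$

*Step 4: the error contracts.* Under (5.8), Lemma 5.3 and the inequality $\sqrt{\delta^2+x}\le\delta+x/(2\delta)$ give
$$\delta'\le\delta-sh_t\langle Z,\mathcal PD\rangle+\frac{Ch_t^2(n+b)}{\delta}+\frac{Ch_t\sqrt b}{L}.$$
The variable $s\langle Z,\mathcal PD\rangle$ has mean $s\|\mathcal PD\|_F^2\,\mathbb E\rho\ge c\sqrt b$. Set $R_t=C_2h_t(n+b)/\sqrt b$, with $C_2$ large. Then $|\delta'-\delta|\le R_t$ by (5.2). Whenever $\delta\ge R_t$, we also have $-\delta'/R_t\ge-\delta/R_t+\Delta_t$, where $\Delta_t$ has parameter $Cb/(b+n)^2$ and mean at least
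$$ch_t\sqrt b/R_t=c_2b/(b+n).$$
Apply Lemma 5.4 on $[T_2,T_0]$ with $B=-2$. Since $\delta_{T_2}\le5$, (5.7) gives $\delta_{T_0}\le3R_{T_0}$. Note that $R_{T_0}=O(1/L)$.

For $t\ge T_0$, suppose that $\delta_t\le4R_t$. Then (5.8) holds by (3.2), and
$$\delta_{t+1}/R_{t+1}\le\delta_{t+1}/R_t+10\nu.$$
Choose $c_0=\min\{c_2,1\}/20$. Lemma 5.4 applies to $-\delta_t/R_t$, with increments $\Delta_t-10\nu$ and $B=-3$. By induction, $\delta_t\le4R_t\le(1-\nu)^{t-T_0}$ up to time $n^{2d}$. ∎

## 6. A Matching Lower Bound

The lower bound depends only on which parts of the gradient an update can see. In a fixed mode, write $S=ZZ^\top-gg^\top$.

**Definition 6.1.** A method with rank-one iterates is a *Gram method* if each new factor $u'$ is a function of $(\rho,g,S)$ for its own mode. It is a *tangent method* if each new factor is a function of $(\rho,\mathcal PZ)$.

These functions may be chosen using the past and $X^\star$, but must be equivariant. That is, if $O$ is orthogonal and $Ou=u$, then replacing the unfolding $Z$ by $OZ$, with $\rho$ unchanged, replaces $u'$ by $\pm Ou'$. The scale and sign of the new iterate are unrestricted.

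StoTIHT is a Gram method whenever $\mu_t$ is a real function of the past, of $X^\star$, and of $\|r^t\|$. Indeed, with $\vartheta=\mu_t\delta\rho/b$, its new factor is the leading eigenvector of
$$(su+\vartheta g)(su+\vartheta g)^\top+\vartheta^2S,$$
and we keep the old factors when $\mu_t=0$. Algorithm 1 is a Gram method too, since $\mu_0$ only sets a scale and a sign. Tangent methods include simultaneous stochastic gradient descent on the factors and Riemannian stochastic gradient descent with the HOSVD retraction.

**Theorem 6.1.** *Let $1\le b\le n^{d/2}/\ell$, and suppose that the initial overlaps satisfy $|\alpha_k|\le2\sqrt{\ell/n}$. Assume that*
$$bT\le\frac{c\,n^d}{b+n\ell^d}\quad\text{for a Gram method},\qquad\text{or}\qquad bT\le\frac{c\,n^{d-1}}{\ell^d}\quad\text{for a tangent method}.$$
*Then, with probability at least $1-1/n$, all overlaps up to time $T$ satisfy $|\alpha_k|\le C\sqrt{\ell/n}$. Consequently,*
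$$\min_{t\le T}\|X^t-X^\star\|_F^2\ge1-(C\ell/n)^d.$$

The hypothesis covers $X^0=0$, to which we assign factors orthogonal to those of $X^\star$. It also holds with probability $1-o(1)$ for uniformly random factors. When $b>n^{d/2}/\ell$, a single batch already contains at least $n^d/(b\ell^2)$ measurements. Theorems 5.1 and 6.1 therefore answer Question 3.1, up to logarithmic factors, for all $b\le n^{d/2}$.

Let $K\ge1$ be the absolute constant of Lemma 6.2 below. Put $\theta=1/(8K)$, and define $a_*>0$ by $e^{\theta a_*^2}=n^{d+3}$, so that $a_*=O(\sqrt\ell)$. The key lemma controls the potential
$$V(\alpha)=\min\{e^{\theta n\alpha^2},n^{d+3}\}.$$

**Lemma 6.1.** *Let $b\le n^{d/2}/\ell$, and suppose that $|\alpha_k|\le a_*/\sqrt n$ for all $k$. Then, in every mode,*
$$\mathbb EV(\alpha')\le e^{C\varepsilon^2}(V(\alpha)+4).$$
*Here $\varepsilon^2\le C\ell b(b+n\ell^d)/n^d$ for a Gram method, and $\varepsilon^2\le Cb\ell^{d+1}/n^{d-1}$ for a tangent method.*

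Its proof rests on an estimate for weakly tilted measures on a sphere.

**Lemma 6.2.** *Let $w$ have density proportional to $e^H$ on the unit sphere of $\mathbb R^{n-1}$, where $H$ is smooth near the sphere. Suppose that on the sphere*
$$\nabla H(w)=\varphi(w)Bw+v(w),$$
*with a fixed matrix $B$ and*
$$\|B\|\le1,\qquad|\varphi|\le\varepsilon n,\qquad\|v\|\le\varepsilon\sqrt n,\qquad\varepsilon\le1/10.$$
*Then, for every unit vector $\xi$, the variable $\sqrt n\langle\xi,w\rangle$ has mean $O(\varepsilon)$ and parameter $K$, an absolute constant.*

*Proof.* Let $x=\langle\xi,w\rangle$. For smooth $\psi$, integration by parts on the sphere gives
$$(n-2)\,\mathbb E[x\psi(x)]=\mathbb E[(1-x^2)\psi'(x)]+\mathbb E[\psi(x)\langle\nabla H,\xi-xw\rangle].$$
By hypothesis,
$$|\langle\nabla H,\xi-xw\rangle|\le\varepsilon n\big(|\langle B^\top\xi,w\rangle|+|x|\big)+\varepsilon\sqrt n.$$
Let $M_j$ be the supremum of $\|\langle\xi,w\rangle\|_{L^{2j}}$ over unit vectors $\xi$. Taking $\psi(x)=x^{2j-1}$ and applying Hölder's inequality gives
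$$(n-2-2\varepsilon n)M_j^2\le2j-1+\varepsilon\sqrt n\,M_j.$$
Hence $\sqrt n\,M_j\le C\sqrt j$ for every $j\ge1$, which gives the subgaussian bound. Taking $\psi=1$ gives $(n-2)|\mathbb Ex|\le2\varepsilon nM_1+\varepsilon\sqrt n\le C\varepsilon\sqrt n$. ∎

*Proof of Lemma 6.1.* Fix a mode. Write $u^\star=\alpha u+\bar\alpha w$ with a unit vector $w\perp u$, and recall that $q^\star=\beta q+\bar\beta z$. Put
$$\tau=\langle Z,X^\star\rangle,\qquad\Lambda=\sqrt b+2\ell,\qquad\beta_*=(a_*/\sqrt n)^{d-1}.$$
Then $|\beta_k|\le\beta_*$ for all $k$, and $\beta_*(\Lambda+\sqrt n)=o(1)$.

*Gram methods.* Freeze the update function and the numbers $s,\alpha,\beta$. A rotation of $\mathbb R^p$ that fixes $q$ leaves $(g,S)$ unchanged. Together with equivariance, this shows that the law of $|\alpha'|$ is the same for all unit vectors $w\perp u$ and $z\perp q$. We may therefore take $w$ and $z$ independent and uniform. This argument concerns only the unfolded matrices, so $q^\star$ need not remain a tensor product.

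Consider the reference law under which $Z$ is standard Gaussian and independent of $(w,z)$. By Lemma 5.2(a), the actual law has density proportional to $\rho^{b-1}\mathbf 1_{\{\rho>0\}}$ with respect to it, where
$$\rho=\langle Z,D\rangle=(\tau-s\langle Z,U\rangle)/\delta.$$
This density is a function of $(\tau,Z)$. Hence the conditional law of $w$ given $(\tau,Z)$ is the same under both laws.

Put $x=u^{\star\top}Su^\star$ and $y=\langle u^\star,g\rangle$. Under the reference law, given $(w,Z)$, the variable $(\tau-\beta y)/(\bar\beta\sqrt x)$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. By Bayes' formula, the conditional density of $w$ is proportional to
$$e^{\Phi(x,y)}=x^{-1/2}\Big(1-\frac{(\tau-\beta y)^2}{\bar\beta^2x}\Big)_+^{(p-4)/2}.\tag{6.1}$$

By Lemma 5.2, the following event, which is determined by $(\tau,Z)$, holds w.o.p.:
$$|\tau|,\ |\langle Z,U\rangle|\le\Lambda,\qquad\|g_\perp\|\le3\sqrt n,\qquad\|S-pI\|\le Cn^{d/2}.\tag{6.2}$$
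On this event, for every $w$, we have $x=(1+o(1))p$ and $|\tau-\beta y|\le2\Lambda=o(\sqrt p)$. Differentiating (6.1) gives
$$|\Phi_x|\le C\Lambda^2/p,\qquad|\Phi_y|\le C\Lambda\beta_*.$$
Regard $H=\Phi(x,y)$ as a function of $w$, extended off the sphere by $x=p+u^{\star\top}(S-pI)u^\star$. Then
$$\nabla H=2\bar\alpha\,\Phi_x\,(I-uu^\top)(S-pI)(\bar\alpha w+\alpha u)+\bar\alpha\,\Phi_y\,g_\perp.$$
Thus Lemma 6.2 applies with
$$\varepsilon=C\big(a_*\Lambda^2n^{-d/2}+\Lambda\beta_*\big)=o(1).$$
This satisfies the stated bound, because
$$n^d\varepsilon^2\le C\big(\ell(b^2+\ell^4)+(b+\ell^2)n\ell^{d-1}\big)\le C\ell b(b+n\ell^d).$$

*Tangent methods.* Randomize only $w$, and condition on $(\tau,\mathcal PZ)$. These again determine $\rho$, so we may use the reference law. Under it, given $(w,\mathcal PZ)$, the variable $\tau$ is Gaussian with mean
$$\langle\mathcal PZ,X^\star\rangle=\Pi\langle Z,U\rangle+\sum_k\beta_k\langle g_{k,\perp},u_k^\star\rangle.$$
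Its variance $1-\|\mathcal PX^\star\|_F^2$ is at least $1/2$ and does not depend on $w$. Use the event (6.2) without its last condition, imposed in all modes. On this event the mean above is $o(1)$, and its gradient in $w$ is $\beta\bar\alpha g_\perp$. Lemma 6.2 applies with $\varphi=0$ and $\varepsilon=C\Lambda\beta_*$, which again satisfies the stated bound.

*The potential.* In both cases, the conditioning determines $u'=\cos\gamma\,u+\sin\gamma\,\xi$, where $\xi\perp u$ is a unit vector. Put $a=\sqrt n\,\alpha$ and $\kappa=\frac14\sin^2\gamma$. Then
$$a'=a\cos\gamma+\bar\alpha\sin\gamma\,\sqrt n\langle\xi,w\rangle.$$
On the good event, $a'$ has conditional parameter $4K\kappa$. By Lemma 6.2 and the Cauchy–Schwarz inequality, its conditional mean $m$ satisfies
$$m^2\le(a^2+C\varepsilon^2)\big(\cos^2\gamma+\tfrac12\sin^2\gamma\big)\le(a^2+C\varepsilon^2)(1-\kappa)^2.$$
Let $\zeta$ be an independent standard Gaussian variable. Conditionally,
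$$\mathbb Ee^{\theta a'^2}=\mathbb Ee^{\sqrt{2\theta}\,\zeta a'}\le\mathbb Ee^{\sqrt{2\theta}\,\zeta m+\kappa\zeta^2/2}=\frac{e^{\theta m^2/(1-\kappa)}}{\sqrt{1-\kappa}}\le e^{\kappa+(1-\kappa)\theta a^2+C\varepsilon^2}.$$
Whatever the angle $\gamma$, this is at most $e^{C\varepsilon^2}\max\{e,V(\alpha)\}$. The complement of the good event contributes at most $Cn^{d+3}e^{-c\ell^2}\le1$ to $\mathbb EV(\alpha')$. ∎

*Proof of Theorem 6.1.* Stop the process when some $|\alpha_k|$ first reaches $a_*/\sqrt n$, and let $V_t=\sum_kV(\alpha_k(t))$ for the stopped process. We have $V_0\le dn$ and $T\le n^d$. If the constant $c$ in the theorem is small enough, then $CT\varepsilon^2\le\ell$. Iterating Lemma 6.1 gives
$$\mathbb EV_T\le e^{CT\varepsilon^2}(V_0+4dT)\le5d\,n^{d+1}.$$
Stopping by time $T$ forces $V_T\ge n^{d+3}$, so it has probability at most $5d/n^2\le1/n$. The error bound follows from (3.2). ∎

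*Proof of Lemma 5.5.* The tensors whose $d$ leading singular values are all simple form a connected open set, since its complement is semialgebraic of codimension at least two. On this set, $\|\mathcal H(\cdot)\|_F^2$ is analytic and not identically zero. As $Z$ has a density, $\mathcal H(Z)\ne0$ almost surely, so $\mu_0$ is well defined. The norm $s=\rho/\sqrt{bn}$ lies in $[1/n,1]$ with probability $1-O(n^{-1/2})$.

Fix a mode. At $X^0=0$, symmetry allows us to take $u^\star$ and $q^\star$ uniform on their whole spheres. As in (6.1), the density of $u^\star$ given $(\tau,Z)$ is proportional to
$$e^{\Phi(x)}=x^{-1/2}(1-\tau^2/x)_+^{(p-3)/2},\qquad x=\|Z^\top u^\star\|^2.$$
W.o.p., $\|ZZ^\top-pI\|\le Cn^{d/2}$ and $|\Phi'|\le C\Lambda^2/p$.

Write $u^\star=\alpha u'+\bar\alpha w$ with a unit vector $w\perp u'$. Since $u'$ is an eigenvector of $ZZ^\top$, we have $x=\|Z^\top w\|^2+O(\alpha^2n^{d/2})$. Given also $w$, and using $b\le n^{d/2}$, the density of $\alpha$ is therefore proportional to
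$$(1-\alpha^2)^{(n-3)/2}e^{O(n\alpha^2)}.$$
This varies by a bounded factor on $|\alpha|\le n^{-1/2}$, so $\mathbb P(|\alpha|<\alpha_0)\le C/\ell$. Take a union bound over the modes. Changing $\sigma$ negates $X^1$, so one of the two signs gives $\Pi>0$. ∎

## 7. Conclusion

For rank-one tensors and one pass over Gaussian measurements, StoTIHT needs $n^d/(b+n)$ measurements from a cold start, up to logarithmic factors, at every batch size $b\le n^{d/2}$. Between $b=n$ and $b=n^{d/2}$, larger batches reduce the total amount of data as well as the number of iterations. The gain comes from the Gram term of the HOSVD and is lost if the gradient is first projected onto the tangent space.

The results are asymptotic, and the logarithmic factors have not been optimized. We have not treated higher Tucker ranks or repeated use of the same batches.

## References

[1] H. Rauhut, R. Schneider, Ž. Stojanac, Low rank tensor recovery via iterative hard thresholding, *Linear Algebra Appl.* 523 (2017).

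[2] L. De Lathauwer, B. De Moor, J. Vandewalle, A multilinear singular value decomposition, *SIAM J. Matrix Anal. Appl.* 21 (2000).

[3] R. Grotheer, S. Li, A. Ma, D. Needell, J. Qin, Stochastic iterative hard thresholding for low-Tucker-rank tensor recovery, arXiv:1909.10132.

[4] N. Nguyen, D. Needell, T. Woolf, Linear convergence of stochastic iterative greedy algorithms with sparse constraints, *IEEE Trans. Inform. Theory* 63 (2017).

[5] Y. Luo, A. R. Zhang, Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay, *Ann. Statist.* 52 (2024).

[6] J. Li, J.-F. Cai, Y. Chen, D. Xia, Online tensor learning: computational and statistical trade-offs, adaptivity and optimal regret, arXiv:2306.03372.

[7] S. Li, StoTAM: stochastic alternating minimization for Tucker-structured tensor sensing, arXiv:2601.13522.

[8] A. Montanari, E. Richard, A statistical model for tensor PCA, *NeurIPS* (2014).

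[9] G. Ben Arous, D. Z. Huang, J. Huang, Long random matrices and tensor unfolding, arXiv:2110.10210.

[10] G. Ben Arous, R. Gheissari, A. Jagannath, Online stochastic gradient descent on non-convex losses from high-dimensional inference, *J. Mach. Learn. Res.* 22 (2021).

[11] L. Arnaboldi, Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan, Online learning and information exponents: on the importance of batch size, and time/complexity tradeoffs, arXiv:2406.02157.

[12] A. Damian, E. Nichani, R. Ge, J. D. Lee, Smoothing the landscape boosts the signal for SGD: optimal sample complexity for learning single index models, *NeurIPS* (2023).

[13] S. Ding, W. Lin, C. Fang, Mild over-parameterization benefits asymmetric tensor PCA, arXiv:2604.10208.

[14] R. Dudeja, D. Hsu, Statistical-computational trade-offs in tensor PCA and related problems via communication complexity, arXiv:2204.07526.

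[15] E. Oja, Simplified neuron model as a principal component analyzer, *J. Math. Biol.* 15 (1982).

[16] B. Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, *Adv. Appl. Probab.* 14 (1982).

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[18] R. Tomioka, T. Suzuki, Spectral norm of random tensors, arXiv:1407.1870.

[19] Y. You, I. Gitman, B. Ginsburg, Large batch training of convolutional networks, arXiv:1708.03888.
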